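# The swimming threshold of the symmetric Purcell magneto-elastic swimmer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar magneto-elastic swimmer with three identical links cannot be displaced by a uniform magnetic field if its initial shape is symmetric. We determine how strong the field must be to exploit a non-symmetric initial shape, within Resistive Force Theory with drag coefficients $\xi<\eta\le 2\xi$. The threshold is exactly the Euler buckling field. Up to this value, every time-dependent field produces a bounded displacement, at most proportional to the initial asymmetry on bounded sets of shapes. Above it, any non-symmetric state can be steered to any position and orientation. We also show that the maximal mean speed vanishes at the threshold with exponent $3/2$, and we compute the constant. Some restriction on the drag is necessary: for $\eta\ge14\xi$, swimming is possible below the buckling field.

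## 1. Introduction

Flexible magnetic filaments are among the simplest artificial micro-swimmers (Dreyfus et al., 2005). Their propulsion requires some difference between front and back (Roper et al., 2006). This difference is usually built into the device, through a head or a non-uniform magnetization.

Models with few links have made this subject accessible to control theory. The two-link swimmer was studied by Gutman and Or (2014) and by Giraldi and Pomet (2017). For three links, Moreau (2019) proved local controllability with bounded, but not small, fields for generic parameters. The swimmer with identical links is not generic. Alouges, DeSimone, Giraldi and Zoppello (2017, Proposition 1) showed that if its shape is initially invariant under a half-turn, then it stays so and its center does not move, whatever the field. They then change the drag of one link in order to obtain a displacement.

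No real initial shape is exactly symmetric, and an asymmetry can be amplified. A straight ferromagnetic filament in a reversed field buckles when the field exceeds a critical value (Belovs and Cēbers, 2006; Ērglis et al., 2010). Belovs and Cēbers (2009) proposed repeated buckling as a means of propulsion and simulated it, and Zaben et al. (2021) observed it. The mechanism that we use above the threshold is theirs. To our knowledge, however, the least amplitude at which *some* time-dependent field makes a symmetric swimmer travel has not been determined.

The aim of this paper is to find this amplitude for three links. Let $L$ be the length and $M$ the magnetic moment of a link, $K$ the stiffness of the joints, and $\xi,\eta$ the parallel and perpendicular drag coefficients. The buckling field is $K/M$. In the slender-body range $\xi<\eta\le2\xi$, and for fields with $|\mathbf H(t)|\le H_{\max}$, we prove the following.

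* If $H_{\max}\le K/M$, the position converges for every initial state and every field. On bounded sets of initial shapes, the displacement is at most a constant times the initial asymmetry (Theorem 1).
* As $H_{\max}$ decreases to $K/M$, the supremum of the mean speed over all fields and initial states is equivalent to
$$\frac{16\sqrt2}{3}\,\frac{K}{L^2}\Big(\frac1\xi-\frac1\eta\Big)\Big(\frac{MH_{\max}}{K}-1\Big)^{3/2}$$
(Theorem 2).
* If $H_{\max}>K/M$, any non-symmetric state can be steered so that it relaxes to any prescribed straight state (Theorem 3).

The first statement does not follow from the linear analysis of the straight state. A varying field rotates and bends the swimmer, and the resulting viscous forces add to the magnetic compression. For $\eta\ge14\xi$ this effect does permit swimming below $K/M$ (Proposition 2).

Section 2 gives the equations of motion. Section 3 treats fields up to the buckling value, and Section 4 stronger ones. Section 5 discusses the assumption on the drag.

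## 2. Modeling

We use the model of Alouges et al. (2017) with identical links, and identify the plane with $\mathbb C$. The second link has center $\mathbf x$ and angle $\theta_2=\theta$. The other links have angles $\theta_1=\theta+\alpha_2$ and $\theta_3=\theta+\alpha_3$. The angles $\alpha_2,\alpha_3$ are arbitrary real numbers, and self-contact is ignored. Hydrodynamic forces are given by Resistive Force Theory (Gray and Hancock, 1955). The field $\mathbf H(t)$ is planar, uniform in space and measurable in time.

We measure lengths in units of $L$, times in units of $\eta L^3/K$ and fields in units of $K/M$. We set
$$r=\xi/\eta,\qquad \mu=1-r,\qquad \beta=\frac{2\mu}{3r}.$$
**Except in Section 5, we assume $\xi<\eta\le2\xi$, that is, $0<\mu\le\frac12$.**

The shape is described by
$$s=\tfrac12(\alpha_2+\alpha_3),\qquad a=\tfrac12(\alpha_3-\alpha_2).$$
It is *symmetric* when $a=0$. We write $\phi=\theta+s$ and
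$$\sigma=\sin s,\quad \kappa=\cos s,\quad S=\sin a,\quad C=\cos a.$$
In the moving frame $\mathbf e=e^{i\phi}$, $\mathbf n=i\mathbf e$, we decompose
$$\dot{\mathbf x}=V_1\mathbf e+V_2\mathbf n,\qquad \mathbf H=-P\mathbf e+Q\mathbf n .$$
Thus $P>0$ corresponds to a field opposed to the magnetization.

### 2.1 Equations of motion

Let $\mathbf e_j=e^{i\theta_j}$ and $\mathbf n_j=i\mathbf e_j$. The centers of the links have velocities
$$\mathbf v_1=\dot{\mathbf x}-\tfrac12(\dot\theta\mathbf n_2+\dot\theta_1\mathbf n_1),\qquad \mathbf v_2=\dot{\mathbf x},\qquad \mathbf v_3=\dot{\mathbf x}+\tfrac12(\dot\theta\mathbf n_2+\dot\theta_3\mathbf n_3).$$
The dissipation and the energy are
$$\mathcal D=\sum_{j=1}^3\Big(|\mathbf v_j|^2-\mu(\mathbf v_j\cdot\mathbf e_j)^2+\tfrac1{12}\dot\theta_j^2\Big),\qquad \mathcal E=s^2+a^2-\mathbf H\cdot\sum_{j=1}^3\mathbf e_j .$$
The balance of forces and torques is $\frac12\partial\mathcal D/\partial\dot{\mathbf q}=-\partial\mathcal E/\partial\mathbf q$, with $\mathbf q=(\mathbf x,\theta_1,\theta_2,\theta_3)$. The force balance reads
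$$\mathcal R\begin{pmatrix}V_1\\V_2\end{pmatrix}=\begin{pmatrix}S\dot\phi+\mu SC\kappa\dot\theta\\ \mu SC\sigma\dot\theta-C\dot a\end{pmatrix},\qquad \mathcal R=\begin{pmatrix}3-\mu(2C^2+\kappa^2)&\mu\sigma\kappa\\ \mu\sigma\kappa&3-\mu(2S^2+\sigma^2)\end{pmatrix}.\tag{1}$$
The eigenvalues of $\mathcal R$ lie in $[3r,3]$ and have sum $3+3r$, so $\det\mathcal R\ge9r$. The half-difference and half-sum of the equations for $\theta_3$ and $\theta_1$, and the equation for $\theta_2$, are
$$\tfrac12CV_2-\tfrac14\sigma S\dot\theta+\tfrac13\dot a=PS-a,\tag{2}$$
$$-\tfrac12SV_1+\tfrac14\kappa C\dot\theta+\tfrac13\dot\phi=QC-s,\tag{3}$$
$$-\mu SC(\kappa V_1+\sigma V_2)+\Big(\tfrac7{12}-\tfrac\mu2(\sigma^2C^2+\kappa^2S^2)\Big)\dot\theta+\tfrac12(\kappa C\dot\phi-\sigma S\dot a)=2s+Q\kappa-P\sigma.\tag{4}$$

We record three consequences.

First, the system is invariant under $(a,V_1,V_2)\mapsto(-a,-V_1,-V_2)$. Hence $\dot s$, $\dot\theta$, $V_1/a$, $V_2/a$ and
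$$\lambda:=\dot a/a$$
are analytic functions of $(s,a^2,P,Q)$, affine in $(P,Q)$. This contains the obstruction of Alouges et al. (2017), and shows that $a$ never changes sign. The shape $(s,a)$ obeys a planar control system with controls $(P,Q)$.

Second, $\mathcal D$ is uniformly equivalent to $|\dot{\mathbf q}|^2$. Therefore $U=s^2+a^2$ satisfies
$$\dot U\le-c_1U+c_2|\mathbf H|\sqrt U\tag{5}$$
with $c_1,c_2>0$. Under a given bound on the field, every shape eventually enters a fixed ball. When $\mathbf H=0$, the shape and all velocities decay exponentially.

Third, if $s=Q=0$, then
$$\dot\theta=\dot\phi=V_1=0,\qquad V_2=-\tfrac13\dot a\,(1+O(a^2)),\qquad \dot a=6(P\sin a-a)(1+O(a^2)).\tag{6}$$
The straight swimmer therefore buckles at $P=1$.

## 3. An obstruction up to the buckling field

**Theorem 1.** *Assume $\xi<\eta\le2\xi$. For every $R>0$ there is a constant $c_R$ with the following property. If $|\alpha_2(0)|,|\alpha_3(0)|\le R$ and $|\mathbf H(t)|\le1$ for all $t$, then*
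$$\sup_{t\ge0}|\mathbf x(t)-\mathbf x(0)|\le c_R\,|\alpha_2(0)-\alpha_3(0)|.$$
*Moreover, $\alpha_2(t)-\alpha_3(t)\to0$ and $\mathbf x(t)$ converges as $t\to\infty$.*

We first show that such fields cannot hold a non-symmetric shape fixed, and deduce that all trajectories approach the symmetric shapes. We then show that, near these shapes, any displacement consumes asymmetry.

### 3.1 Rigid motions

**Lemma 1.** *Let $P^2+Q^2\le1$.*

*(i) If $a\ne0$, then $(\dot s,\dot a)\ne(0,0)$.*

*(ii) If $a=0$ and $|s|\ge\frac14$, then $s\dot s<0$.*

*Proof.* (i) Suppose that $a\neq0$, $\dot a=0$ and $\dot\theta=\dot\phi=\Omega$.

*Step 1: a bound on $\Omega$.* Let $\ell=|\mathbf e_2+2C\mathbf e|$ be the distance between the two ends. The power balance gives $\mathcal D\le\ell|\Omega|$. Since $r\ge\frac12$,
$$\mathcal D\ge\tfrac14\Omega^2+\tfrac14|\mathbf v_3-\mathbf v_1|^2=\tfrac14\Omega^2\big(1+|\mathbf e_2+C\mathbf e|^2\big)\ge\tfrac18\Omega^2(1+\ell^2).$$
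Hence $|\Omega|\le4$.

*Step 2: elimination of the velocity.* Solving (1) and substituting in (2) and (3), we get
$$a=S(P+\chi\sigma\Omega),\qquad QC=s+m\Omega,\tag{7}$$
where, with $j=\mu\sigma^2/\mathcal R_{22}\in[0,\sigma^2]$,
$$\chi=\frac14-\frac{\mu}{2\det\mathcal R}\Big[C^2\big(3-2\mu(C^2+\kappa^2)\big)-C\kappa\Big],$$
$$m=\frac13+\frac{C\kappa}4-\frac{S^2}2\cdot\frac{1+\mu(1-j)C\kappa}{3-2\mu C^2-\mu(1+j)\kappa^2}.$$
The bracket in $\chi$ lies between $C^2-|C|\ge-\frac14$ and $4$, and its prefactor is at most $\frac1{18}$. Thus
$$0<\chi\le\tfrac{19}{72}.$$
Since $(1+j)\kappa^2\le1$, the last denominator in $m$ is at least $\frac52-C^2$. In particular $m\le\frac13+\frac14C\kappa$. If $C\kappa\ge0$, then
$$m\ge\tfrac13+\tfrac14C\kappa-\tfrac15(1+C\kappa)\ge\tfrac2{15}.$$
If $C\kappa<0$, then
$$m\ge\frac13-\frac{|C|}4-\frac{1-C^2}{5-2C^2}=\frac{6|C|^3+4C^2+8-15|C|}{12(5-2C^2)}>0,$$
because $4C^2+4\ge8|C|$ and $6|C|^3+2+2\ge8|C|$.

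*Step 3: localization of the shape.* By (7), $|a|\le\frac{37}{18}<\frac{2\pi}3$. So $C>-\frac12$ and $a/S>1$. As $P\le1$, this forces $\sigma\Omega>0$.

Next, $|s|\le1+4m\le\frac73+C\kappa$. If $|s|\ge\pi$, then $|s|\le\frac{10}3$ gives $\kappa<0$, hence $C\kappa\le\frac12$ and $|s|\le\frac{17}6$, which is absurd. So $|s|<\pi$ and $s\Omega>0$. The second equation in (7) now gives $|s|<|C|$, and so $\kappa>0$.

If $C\le0$, then $|\sigma|<\frac12$ and $\frac\pi2\le a/S\le1+\frac{19}{36}$, which is false. Therefore $C\kappa>0$ and $m\ge\frac2{15}$.

*Step 4: conclusion.* From (7),
$$Q^2\ge4ms\Omega\ge\tfrac8{15}\sigma\Omega,\qquad P^2\ge2P-1>1-\tfrac{19}{36}\sigma\Omega .$$
Since $\frac8{15}>\frac{19}{36}$, we obtain $P^2+Q^2>1$, a contradiction.

(ii) Suppose that $a=\dot s=0$. Eliminating $\dot\theta$ between (3) and (4) gives
$$(2+\varrho)s=(\varrho-\kappa)Q+\sigma P,\qquad \varrho=\frac{7+6\kappa-6\mu\sigma^2}{4+3\kappa}.$$
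The numerator of $\varrho$ is at least $4+6\kappa+3\kappa^2$. Hence $0<\varrho\le\frac{13}7$, and $\varrho\ge1$ when $\kappa\ge0$. By the Cauchy–Schwarz inequality, $(2+\varrho)^2s^2\le(\varrho-1)^2+\varrho s^2$, that is,
$$s^2\le\frac{(\varrho-1)^2}{\varrho^2+3\varrho+4}.$$
This first gives $|s|\le\frac12$. Then $\varrho\in[1,\frac{13}7]$, and so $s^2\le\frac{36}{638}<\frac1{16}$.

Thus $\dot s$ does not vanish on either of the connected sets $\{a=0,\ \pm s\ge\frac14,\ P^2+Q^2\le1\}$. Its sign is given by (5) for large $|s|$. ∎

The next proof is a version of the Poincaré–Bendixson argument for differential inclusions (see Filippov, 1988).

**Lemma 2.** *For all $R,a_0>0$ there are $T,\varepsilon_0>0$ such that every trajectory with $|(s,a)(0)|\le R$ and $|\mathbf H|\le1+\varepsilon_0$ meets the set $\{|s|<\frac14,\ |a|<a_0\}$ before time $T$.*

*Proof.* Suppose not. The shape equation is affine in $(P,Q)$, and shapes are bounded by (5). By Ascoli's theorem and weak-* compactness of the controls, there is then a bounded trajectory $\mathbf y=(s,a)$ on $[0,\infty)$, with $|\mathbf H|\le1$, that never meets this open set. It suffices to prove that $a(t)\to0$, since Lemma 1(ii) and continuity then force $|s|<\frac14$ for large times.

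If $a(t)\not\to0$, then $\mathbf y(t_n)\to\mathbf y_*$ for some $t_n\to\infty$, where $\mathbf y_*$ and the whole trajectory lie, say, in the half-plane $\Pi=\{a>0\}$. The admissible velocities at a shape $\mathbf y$ form a compact convex set that depends continuously on $\mathbf y$. Let $\mathbf N(\mathbf y)$ be its element of least norm. The field $\mathbf N$ is continuous, does not vanish in $\Pi$ by Lemma 1(i), and satisfies $\dot{\mathbf y}\cdot\mathbf N\ge|\mathbf N|^2$.

Call an oriented segment in $\Pi$ *positive* if its direction has a positive scalar product with $\mathbf N$ at each of its points. Short chords of the trajectory are positive, uniformly on compact subsets of $\Pi$. In particular, for a small fixed $t'>0$ and all large $n$, the chord from $\mathbf y(t_n)$ to $\mathbf y(t_n+t')$ is positive. It remains so when its first endpoint is moved by a small amount independent of $n$.

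We replace this endpoint by $\mathbf y(t_{n'})$, with $n$ large and $t_{n'}>t_n+t'$, and join $\mathbf y(t_n+t')$ to $\mathbf y(t_{n'})$ by short chords. This gives a closed polygon with positive sides. After moving its vertices slightly into general position, we extract from it a simple closed polygon with positive sides. The tangent of a simple closed curve has winding number $\pm1$, so $\mathbf N$ has winding number $\pm1$ along this polygon. This is impossible, because $\mathbf N$ does not vanish in $\Pi$. ∎

### 3.2 Nearly symmetric shapes

Let $\mathbf g=\mathbf x+\frac13S\mathbf n$ be the centroid of the swimmer. For $|s|\le\frac14$ we look for a weighted asymmetry and a corrected position of the form
$$\rho=a\,w(s),\qquad \mathbf z=\mathbf g+\beta\rho\,e^{i\phi}A(s),\tag{8}$$
with $w>0$ and $A$ complex. The quotients
$$\hat\Lambda=-\frac{\dot\rho}{\rho},\qquad \hat\zeta=\frac{\dot{\mathbf z}}{\beta\rho\,e^{i\phi}}$$
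are smooth functions of $(s,\rho^2,P,Q)$. We denote by $\Lambda$ and $\zeta$ their values at $\rho=0$.

**Lemma 3.** *There are smooth functions $w$ and $A$, with $w(0)=1$ and $A(0)=i$, such that for $|s|\le\frac14$ and $P^2+Q^2\le1$,*
$$\Lambda\ge3(1-P)+3\sigma^2\qquad\text{and}\qquad|\zeta|\le\Lambda .$$

*Proof.* All rates are evaluated at $a=0$. We set $u=1-P\in[0,2]$, so that $Q^2\le2u$. We use throughout
$$\sigma^2\le\tfrac1{16},\qquad \kappa\ge0.968,\qquad 1\le s/\sigma\le1.011,\qquad \tfrac12\sigma^2\le1-\kappa\le0.51\sigma^2 .$$

*Step 1: rotation.* Subtracting $\kappa$ times (3) from (4) gives
$$\dot\theta=\Omega-\tau\dot s,\qquad \dot\phi=\Omega+(1-\tau)\dot s,\tag{9}$$
where
$$\Omega=\frac6D\big((2+\kappa)s-P\sigma\big),\qquad \tau=\frac\kappa D,\qquad D=2+\kappa+(\tfrac32-3\mu)\sigma^2 .$$
We have $2+\kappa\le D\le3+\sigma^2$, hence $0.316\le\tau\le\frac13$. Put $X=\sigma\dot s$ and $Y=\sigma\Omega$. Using the classical inequality $(2+\cos s)\,s/\sin s\ge3$ for the lower bound, we find
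$$1.95(2+u)\sigma^2\le Y\le0.13(2+u).\tag{10}$$
Equation (3) becomes
$$Q-s=m_0\Omega+m_1\dot s,\tag{11}$$
with $m_0=\frac13+\frac\kappa4\in[0.575,\frac7{12}]$ and $m_1=\frac{1-\tau}3-\frac{\kappa\tau}4\in[\frac5{36},0.152]$. Since $-\frac5{16}\le\sigma(Q-s)\le Q^2/4\le u/2$, it follows that
$$-2.25-4.2\,Y\le X\le3.6\,u-3.75\,Y.\tag{12}$$

*Step 2: translation and asymmetry.* At $a=0$ we have $\det\mathcal R=9r+2\mu^2\sigma^2$. Set
$$d=9r/\det\mathcal R\in[1-\sigma^2/9,\,1],\qquad b=3-4\mu+2\mu\sigma^2\in[1,3].$$
Solving (1) gives
$$\dot{\mathbf g}=\beta a\,e^{i\phi}(p\dot\phi+q\dot\theta+l\lambda)+O(a^3),\tag{13}$$
where
$$p=\tfrac d6\big[3-(1+\tfrac23\mu)\sigma^2-i\sigma\kappa\big],\quad q=\tfrac d6\big[\kappa(3-2\mu\sigma^2)+ib\sigma\big],\quad l=\tfrac d6\big[\sigma\kappa-i(1-\tfrac23\mu)\sigma^2\big].$$
With $\nu=\beta d/2\in(0,\frac13]$, equation (2) becomes
$$E\lambda=-6u+(\tfrac32-\nu b)\sigma\dot\theta+\nu\kappa\sigma\dot\phi,\qquad E=1-\nu(1-\tfrac23\mu)\sigma^2\in[\tfrac{47}{48},1].\tag{14}$$
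By (9), $\lambda=-\lambda_0u+\lambda_1Y-\lambda_2X$, where
$$\lambda_0=\frac6E\in[6,\,6.13],\qquad \lambda_1=\frac{\frac32-\nu(b-\kappa)}E\in[0.8,\,1.54],$$
$$\lambda_2=\frac{\frac32\tau-\nu(\tau b+(1-\tau)\kappa)}E\in[-0.1,\,0.52].$$

*Step 3: choice of $w$.* Let $\gamma=\lambda_2+\frac34\in[0.65,1.27]$, and define $w$ by $w'=\gamma\sigma w$, $w(0)=1$. Then $0\le\log w\le1.27(1-\kappa)$, so
$$0.95\le1-0.76\sigma^2\le d/w\le1 .$$
Moreover $\Lambda=-\lambda-\gamma X=\lambda_0u-\lambda_1Y-\frac34X$. By (12) and (10),
$$3u+Y\le\Lambda\le6.13u+1.69+2.35Y\le3.9(2+u).$$
Together with (10), this proves the first inequality of the lemma. It also gives, when $s\ne0$,
$$\omega:=Y/\Lambda\in[\sigma^2/2,\,1].\tag{15}$$

*Step 4: choice of $A$.* Differentiate (8), and use (9), (13) and $\lambda=-\Lambda-\gamma\sigma\dot s$. This yields
$$\zeta=\Omega B_1-\Lambda B_2+\big(A'+i(1-\tau)A+k\big)\dot s,$$
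where
$$B_1=iA+\frac{p+q}w,\qquad B_2=A+\frac lw,\qquad k=\frac{(1-\tau)p-\tau q-\gamma\sigma l}w .$$
We cancel the last term by solving $A'=-i(1-\tau)A-k$ with $A(0)=i$. Writing $A=A_1+iA_2$, the function $A_1$ is odd and $A_2$ is even. The preceding bounds give
$$\operatorname{Re}k=\tfrac d{6w}\big[(1-\tau)(3-(1+\tfrac23\mu)\sigma^2)-\tau\kappa(3-2\mu\sigma^2)-\gamma\kappa\sigma^2\big]\in[0.136,\,0.193],$$
$$-\operatorname{Im}k/\sigma=\tfrac d{6w}\big[(1-\tau)\kappa+\tau b-\gamma(1-\tfrac23\mu)\sigma^2\big]\in[0,\,0.28].$$
Let $s\ge0$. As long as $0.98\le A_2\le1.01$, we have
$$A_1'=(1-\tau)A_2-\operatorname{Re}k\in[0.46,\,0.555],$$
and consequently
$$A_2'=-(1-\tau)A_1-\operatorname{Im}k\in[-0.38s,\,0].$$
So $A_2$ stays in $[0.988,1]$, and these estimates hold up to $s=\frac14$. Hence
$$0.46\le A_1/\sigma\le0.562,\qquad 1-0.2\sigma^2\le A_2\le1 .$$
Furthermore,
$$\frac{\operatorname{Re}(p+q)}w=\tfrac d{6w}\big[3+3\kappa-(1+\tfrac23\mu+2\mu\kappa)\sigma^2\big]\in[1-1.41\sigma^2,\,1],$$
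and $\operatorname{Im}(p+q)/(w\sigma)=\frac d{6w}(b-\kappa)\in[0,0.34]$. We conclude that
$$|\operatorname{Re}B_1|\le1.5\sigma^2,\qquad 0.46\le\operatorname{Im}B_1/\sigma\le0.91,$$
$$|\operatorname{Re}B_2|\le0.73|\sigma|,\qquad 0.97\le\operatorname{Im}B_2\le1-0.1\sigma^2 .$$

*Step 5: conclusion.* If $s=0$, then $\zeta=-i\Lambda$. Otherwise, the last bounds and $\omega\le1$ give
$$|\zeta|^2/\Lambda^2\le\Phi(\omega):=\sigma^2(0.73+1.5\omega)^2+(1-0.1\sigma^2-0.46\omega)^2 .$$
The function $\Phi$ is convex, so by (15) it suffices to check two values:
$$\Phi(1)\le\frac{2.23^2}{16}+0.54^2<1,\qquad \Phi(\sigma^2/2)\le0.61\sigma^2+(1-0.33\sigma^2)^2\le1 .\qquad∎$$

We now restore the nonlinear terms and allow fields slightly above the threshold.

**Proposition 1.** *For every $\delta\in(0,1]$ there are $\rho_0,\varepsilon_0>0$ with the following property. If $0\le\varepsilon\le\varepsilon_0$ and $|\mathbf H|\le1+\varepsilon$, then $\mathcal B=\{|s|<\frac14,\ |\rho|<\rho_0\}$ is forward invariant, and in $\mathcal B$*
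$$|\dot{\mathbf z}|+(1+\delta)\beta\frac{\mathrm d|\rho|}{\mathrm dt}\le\beta|\rho|\Big(2(6\varepsilon-\rho^2)_++\delta\big(7\varepsilon-\tfrac12\rho^2\big)\Big).\tag{16}$$

*Proof.* Write $(P,Q)=(1+\varepsilon)(P_0,Q_0)$, and evaluate $\Lambda$ and $\zeta$ at $(s,P_0,Q_0)$. Set $G=6\varepsilon-\rho^2$ and $\varpi=\varepsilon+\rho^2$.

At $(s,P_0,Q_0)=(0,1,0)$, formula (6) gives $\hat\Lambda=-G+O(\varpi^2)$ and $\hat\zeta=iG+O(\varpi^2)$. By Lemma 3, the distance from any $(s,P_0,Q_0)$ to this point is $O(\sqrt\Lambda)$. Taylor's formula in $(\varepsilon,\rho^2)$ therefore gives, with a uniform constant $c$,
$$|\hat\Lambda-\Lambda+G|+|\hat\zeta-\zeta-iG|\le c\,\varpi(\sqrt\Lambda+\varpi).$$
Since $|\zeta|\le\Lambda$,
$$|\hat\zeta|-(1+\delta)\hat\Lambda\le2G_++\delta G-\delta\Lambda+2c\,\varpi(\sqrt\Lambda+\varpi)\le2G_++\delta G+\Big(\frac{c^2}\delta+2c\Big)\varpi^2 .$$
For small $\varpi$, the last term is at most $\delta\varpi/2$. This proves (16) on the closure of $\mathcal B$.

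If $14\varepsilon_0<\rho_0^2$, then (16) shows that $|\rho|$ strictly decreases on the sides $|\rho|=\rho_0$. For small $\rho_0$ and $\varepsilon_0$, Lemma 1(ii) shows that $|s|$ strictly decreases on the sides $|s|=\frac14$. ∎

### 3.3 Proof of Theorem 1

Take $\delta=1$ and $\varepsilon=0$ in Proposition 1. By Lemma 2, the shape lies in $\mathcal B$ at some time $t_0$ bounded in terms of $R$. On $[0,t_0]$ the shape is bounded, so $|\dot a|+|\dot{\mathbf x}|\le c|a|$. By Gronwall's lemma, $|a(t)|+|\mathbf x(t)-\mathbf x(0)|\le c_R|a(0)|$ on this interval.

For $t\ge t_0$, (16) reads
$$|\dot{\mathbf z}|+2\beta\frac{\mathrm d|\rho|}{\mathrm dt}\le-\frac\beta2|\rho|^3 .$$
Hence $|\rho|$ decreases to $0$, and the path of $\mathbf z$ has length at most $2\beta|\rho(t_0)|$. The theorem follows, since $|\mathbf x-\mathbf z|\le c|\rho|$. ∎

## 4. Steering with fields above the buckling value

### 4.1 Prescribing the shape

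We prescribe the two shape variables and solve for the two components of the field. Giraldi et al. (2016) used a similar inversion for the position of a bent swimmer.

By (11) and (14), at $s=a=0$ we have $(\dot s,\lambda)=(\frac{36}5Q,\,6(P-1))$. The affine map $(P,Q)\mapsto(\dot s,\lambda)$ is therefore invertible for all small shapes. Every piecewise $C^1$ path of small shapes with $a\ne0$ is then produced by a unique field.

Along such a path, $P$, $Q$ and $\dot\theta$ are smooth functions of $\mathbf J=(s,\dot s,a^2,\lambda)$. From (1), (6), (9) and (14),
$$P=1+\tfrac16(\lambda+a^2)+O(|\mathbf J|^2),\qquad Q=O(|\mathbf J|),\tag{17}$$
$$\dot\theta=4s-\tfrac13\dot s+O\big(|\mathbf J|(|s|+|\dot s|)\big),\tag{18}$$
$$\dot{\mathbf x}=a\,e^{i\theta}\Big((\beta+\tfrac13)\dot\theta+\tfrac1{3r}\dot s-\tfrac i3\lambda+O(|\mathbf J|^2)\Big).\tag{19}$$
This inversion and these expansions hold for every $\mu\in(0,1)$.

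### 4.2 The maximal speed

Define
$$v(h)=\sup\ \limsup_{t\to\infty}\frac{|\mathbf x(t)-\mathbf x(0)|}t,$$
where the supremum is over all initial states and all fields with $|\mathbf H|\le h$. By Theorem 1, $v(h)=0$ for $h\le1$.

**Theorem 2.** *Assume $\xi<\eta\le2\xi$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{v(1+\varepsilon)}{\varepsilon^{3/2}}=8\sqrt2\,\beta=\frac{16\sqrt2}3\,\frac{\eta-\xi}\xi .$$
*The limit is the same if the supremum is restricted to motions whose field, shape and orientation are periodic.*

*Proof. Upper bound.* Fix $\delta\in(0,1]$. For small $\varepsilon$, every trajectory enters $\mathcal B$, by (5) and Lemma 2. We have
$$\max_{\rho\ge0}2\rho(6\varepsilon-\rho^2)=8\sqrt2\,\varepsilon^{3/2},\qquad \max_{\rho\ge0}\rho(7\varepsilon-\tfrac12\rho^2)\le11\,\varepsilon^{3/2}.$$
Integrating (16) gives $v(1+\varepsilon)\le\beta(8\sqrt2+11\delta)\varepsilon^{3/2}$.

*Lower bound.* Let $f>0$ and $\Theta$ be smooth $T$-periodic functions with
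$$f'<6f-f^3.\tag{20}$$
For a parameter $\varsigma\in[-1,1]$, prescribe
$$a(t)=\sqrt\varepsilon\,f(\varepsilon t),\qquad s(t)=\tfrac\varepsilon4\big(\Theta'(\varepsilon t)+\varsigma\big),\qquad\theta(0)=\Theta(0).$$
Then $\mathbf J=O(\varepsilon)$ and $\dot s=O(\varepsilon^2)$. By (17) and (20), for small $\varepsilon$,
$$|\mathbf H|=1+\tfrac\varepsilon6(f'/f+f^2)+O(\varepsilon^2)\le1+\varepsilon .$$
By (18), the rotation over one period $T/\varepsilon$ is $T\varsigma+O(\varepsilon)$. It depends continuously on $\varsigma$, so it vanishes for some $\varsigma=O(\varepsilon)$. With this choice $\theta$ and $\mathbf H$ are periodic, and $\theta(t)=\Theta(\varepsilon t)+O(\varepsilon)$. By (19) and an integration by parts, the displacement over one period is
$$\sqrt\varepsilon\int_0^Te^{i\Theta}\Big((\beta+\tfrac13)f\Theta'-\tfrac i3f'\Big)+O(\varepsilon^{3/2})=i\beta\sqrt\varepsilon\int_0^Te^{i\Theta}f'+O(\varepsilon^{3/2}).$$

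Let $0<c<4\sqrt2$, and let $I\subset(0,\infty)$ be a compact interval around $\sqrt2$ on which $6f-f^3>c$. We choose a stroke with four phases:

1. With $\Theta=0$, $f$ crosses $I$ upwards with $f'\le c$, in a time close to $|I|/c$.
2. With $f$ constant, $\Theta$ goes to $\pi$.
3. With $\Theta=\pi$, $f$ crosses $I$ downwards.
4. With $f$ constant, $\Theta$ returns to $0$.

Condition (20) holds however short the last three phases are, and $\int_0^Te^{i\Theta}f'=2|I|$. Since $T$ can be taken arbitrarily close to $|I|/c$, we get $\liminf\varepsilon^{-3/2}v(1+\varepsilon)\ge2\beta c$. It remains to let $c\to4\sqrt2$. ∎

**Remark.** Near the threshold, an asymptotically optimal strategy is thus to buckle, turn around, unbend, and turn back.

### 4.3 Reaching any position

**Theorem 3.** *Assume $\xi<\eta\le2\xi$, and let $h>1$. For any initial state with $\alpha_2\ne\alpha_3$ and any $(\mathbf x_*,\theta_*)\in\mathbb R^2\times\mathbb R/2\pi\mathbb Z$, there is a field with $|\mathbf H|\le h$, vanishing after a finite time, for which*
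$$(\mathbf x,\theta,\alpha_2,\alpha_3)(t)\to(\mathbf x_*,\theta_*,0,0)\qquad\text{as }t\to\infty .$$

*Proof.* By symmetry we may suppose $a>0$. By (17), there is a ball around $\mathbf J=0$ in which $|\mathbf H|\le h$. Call a shape path *slow* if $a>0$ and $\mathbf J$ stays in this ball. Any two sufficiently small shapes with $a>0$ are joined by a slow path.

Fix a small $a_0>0$. Let $\mathcal G\subset SE(2)$ be the semigroup of rigid displacements, measured in the frame of the swimmer, that are produced by slow loops based at $(0,a_0)$. We claim that $\mathcal G=SE(2)$.

By (18), holding a small shape with $s\ne0$ makes the swimmer rotate at a constant nonzero rate. Adjusting the holding time, we see that $\mathcal G$ contains elements of every rotation angle.

An element $g$ of angle $\pi$ satisfies $g\mathsf tg=\mathsf t^{-1}$ for every translation $\mathsf t$. So the translations in $\mathcal G$ are invertible in $\mathcal G$. Any element of $\mathcal G$, multiplied by one of opposite angle, gives a translation. Hence $\mathcal G$ is a group.

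For small $\varepsilon$, the stroke of Section 4.2 is slow and produces a nonzero translation $\mathsf t$. Let $g_1$ and $g_2$ be the displacements along slow paths from $(0,a_0)$ to the initial shape of this stroke and back. Then $\mathcal G$ contains
$$(g_1\mathsf tg_2)(g_1g_2)^{-1}=g_1\mathsf tg_1^{-1}.$$
The translations in $\mathcal G$ thus form a nontrivial subgroup of $\mathbb R^2$ that is invariant under all rotations. Such a subgroup contains a circle, hence a disc, and so equals $\mathbb R^2$. This proves the claim.

To steer the swimmer, first set $\mathbf H=0$ until the shape is small. The asymmetry remains positive, so a slow path then leads to $(0,a_0)$. Free relaxation from $(0,a_0)$ produces a fixed limiting rigid displacement. We perform a loop such that this relaxation ends at $(\mathbf x_*,\theta_*)$, and switch off the field. ∎

## 5. Discussion

In (7), the viscous term $\chi\sigma\Omega$ adds to the magnetic compression $P$. The transverse field $Q$ needed to sustain the rotation, on the other hand, reduces the compression available. Lemma 1 shows that the second effect prevails for slender bodies. This is no longer true for a strongly anisotropic drag.

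**Proposition 2.** *If $\eta\ge14\xi$, there is $h<1$ such that $v(h)>0$.*

*Proof.* We use the inversion of Section 4.1 at $\mathbf J=(s,0,0,0)$, with $s$ small. The identities (18), (11) and (14), which hold for every $\mu\in(0,1)$, give
$$\dot\theta=4s+O(s^2),\qquad Q=\tfrac{10}3s+O(s^2),\qquad P=1-\Big(1-\frac{4\mu(1-2\mu)}{9r}\Big)s^2+O(s^3).$$
Therefore
$$|\mathbf H|^2=1-\frac{2(8r^2-53r+4)}{9r}\,s^2+O(s^3).$$
For $r\le\frac1{14}$ we have $8r^2-53r+4>0$. Fix a small $s>0$ for which $|\mathbf H|<1$ and $\dot\theta>0$.

Keep $s$ constant and impose $a=a_0(1+\delta\sin\theta)$, so that
$$\lambda=\frac{\delta\cos\theta}{1+\delta\sin\theta}\,\dot\theta .$$
The inversion expresses $\dot\theta$ as an affine function of $\lambda$. For small $a_0,\delta>0$, these two relations determine $\dot\theta$, $P$ and $Q$ as periodic functions of $\theta$, close to the values above. We obtain a periodic field with $\sup|\mathbf H|<1$, under which the swimmer keeps turning.

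By (1),
$$\dot{\mathbf x}=e^{i\theta}(k_1a\dot\theta+k_2\dot a)+O(a_0^3)\,\dot\theta,$$
where $k_1$ and $k_2$ depend only on $s$ and $\mu$, and tend to $\beta+\frac13$ and $-\frac i3$ as $s\to0$. The displacement per turn is $\pi\delta a_0(ik_1+k_2)+O(a_0^3)$. Since $ik_1+k_2\to i\beta\ne0$, it is nonzero when $s$, $\delta$ and $a_0$ are chosen small, in this order. ∎

The fields constructed in this paper depend on the initial state, and we do not claim that the corresponding motions are stable. We also leave open the analogue of Theorem 1 for $N>3$ identical links, where the buckling field is $2(1-\cos\frac\pi N)K/M$. The proof of Lemma 2 uses the fact that the space of shapes is a plane.

## 6. Conclusion

For three identical links with $\xi<\eta\le2\xi$, the symmetry obstruction is stable under perturbations of the initial shape exactly when the bound on the field is at most $K/M$. With any larger bound, an arbitrarily small asymmetry suffices to reach every position. The best mean speed just above the threshold follows an explicit $3/2$ power law.
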